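\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sk}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf The Optimal Size of a Pruned ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nonzero weights must remain, in the worst case, when a trained ReLU network is pruned within its own architecture. Suppose the depth is bounded, the hidden layers have width $N\geq r$, the weight matrices have unit spectral norm and stable rank at most $r$, and there are at most $r$ outputs. Up to logarithmic factors, the number of weights necessary and sufficient for output error $\epsilon$ is
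\[
\frac{r^2}{\epsilon^2}\,\max\left\{1,\ \min\left\{\frac{N}{r},\ \frac{r}{N\epsilon^2}\right\}\right\}.
\]
This quantity is not monotone in the width. It rises to $r^2/\epsilon^3$ at $N=r/\epsilon$ and then falls back to $r^2/\epsilon^2$. The upper bound is attained by a sampling algorithm that needs no data. The lower bound permits any use of the data and any retraining with polynomially bounded weights. We also show that three standard forms of pruning require $r^2/\epsilon^4$ weights: those that preserve signs, those that remove only whole nodes, and those that reproduce every hidden layer. If the widths may be tripled, $r^2/\epsilon^2$ weights always suffice.
\end{abstract}

\textbf{Keywords:} Network Pruning, Stable Rank, Multilevel Sampling, Hermite Moments, Lower Bounds

\section{Introduction}
Trained neural networks can often lose most of their connections with little change in their output \cite{han,sparsegpt}, and a large pruned model tends to outperform a small dense model with the same number of weights \cite{zhu}. A theory of pruning should therefore say how many weights a trained network needs, and which procedures get down to that number.

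The Net-Trim framework \cite{nettrim,aar} gives a conditional answer. It sparsifies each layer by a convex program that keeps the responses of the layer close to their trained values. Aghasi, Abdi and Romberg \cite{aar} prove that if a neuron has an $s$-sparse equivalent and its inputs are well conditioned, the program finds it from $O(s\log(N/s))$ samples. The existence of sparse weights is a hypothesis of that theorem. It leaves open how sparse a dense network can be made, and what is lost by matching the layers one at a time.

We answer both questions in the worst case over networks of bounded spectral norm and stable rank. In the setting of the abstract, and up to logarithmic factors, the number of weights that must be kept is
\begin{equation}\label{eq:law}
\frac{r^2}{\epsilon^2}\,\Phi(N,\epsilon),\qquad \Phi(N,\epsilon)=\max\left\{1,\ \min\left\{\frac{N}{r},\ \frac{r}{N\epsilon^2}\right\}\right\}.
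\end{equation}

The shape of $\Phi$ has a simple explanation. Sparsifying the incoming weights of a neuron adds noise to its pre-activation. The ReLU turns centered noise into a positive bias, and the biases of different neurons can add up instead of averaging out. A few additional neurons can cancel this bias, but in a fixed architecture they must be obtained by deleting other neurons. A layer of width $N\leq r/\epsilon^2$ can spare about $N^2\epsilon^2/r$ of them. Narrow layers are cheap because they have few neurons, and wide layers are cheap because they have many to spare. The hardest width lies in between.

\paragraph{Contributions and relations to previous work.}
Theorem \ref{thm:upper} gives the algorithm, Theorem \ref{thm:lower} the matching lower bound, and Theorem \ref{thm:law} the resulting law \eqref{eq:law}. Theorem \ref{thm:standard} treats the standard methods. Taking the worst case over all widths gives the following picture, up to logarithms and for bounded depth.

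\begin{center}
\begin{tabular}{ll}
\toprule
What the compression method may do & Weights needed\\
\midrule
Retrain while reproducing every hidden layer & at least $r^2/\epsilon^4$\\
Delete and rescale weights, keeping their signs & $r^2/\epsilon^4$\\
Delete whole nodes and retrain a dense network & $r^2/\epsilon^4$\\
Choose any weights in the same architecture & $r^2/\epsilon^3$\\
Choose any weights in an architecture three times as wide & $r^2/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}

The closest earlier result is due to Hsu, Ji, Telgarsky and Wang \cite{hsu}. They apply Maurey sampling \cite{pisier,barron} to each layer and reduce all widths to $O(r/\epsilon^2)$, which leaves $O(r^2/\epsilon^4)$ weights. This is the best width-independent bound we know of for this class, and it supplies the upper bounds in the second and third rows. The guarantees in \cite{arora,baykal} involve the width or data-dependent quantities. More recent work studies the compressibility of wide perceptrons \cite{cheairi} and width-independent compression by matching derivatives \cite{wang}. Ferr\'e et al.\ \cite{ferre} separate neuron pruning from weight pruning for untrained random networks. Our main lower bound allows all the weights to be chosen anew.

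The way we estimate the bias of one neuron is taken from Daniely and Granot \cite{dg2}, who use it to bound the sample complexity of two-layer networks. It is a form of multilevel Monte Carlo \cite{giles,rhee}, and our row sketch is a variant of the one in \cite{dg1}. To these ideas we add a way of freeing neurons, of sharing a small number of corrections across a layer, and of passing the result on to the next layer. The lower bound starts from the familiar description of a two-layer network by its Hermite moment tensors (see, e.g., \cite{ge}). Its main new ingredient is a determinant inequality, Lemma \ref{lem:det}, which shows that a network without spare neurons cannot cancel its own bias.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\nnz$ for the number of nonzero entries. The entrywise ReLU is $x^+=\max(x,0)$. The relation $a\lesssim b$ means $a\leq Cb$ for an absolute constant $C$. Throughout, $\epsilon_0>0$ is a sufficiently small absolute constant.

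\paragraph{Outline.}
Section \ref{sec:model} fixes the model. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:lower} states the lower bounds and constructs the hard network. Section \ref{sec:remarks} discusses the scope of the results. All proofs are collected in Section \ref{sec:proofs}.

\section{Network Model}\label{sec:model}
A network of depth $L\geq2$ is given by nonzero matrices $W_\ell\in\R^{N_\ell\times N_{\ell-1}}$, where $N_0=d$ is the input dimension. It computes
\[
z_1=W_1x,\qquad z_{\ell+1}=W_{\ell+1}z_\ell^+\quad(\ell=1,\ldots,L-1),\qquad f(x)=z_L .
\]
As in the compact model of \cite{aar}, there are no separate intercept terms.

\begin{definition}
For a positive integer $r$, a network is $r$-normalized if $N_L\leq r$ and every layer satisfies $\|W_\ell\|\leq 1$ and $\|W_\ell\|_F^2\leq r$.
\end{definition}

Since the ReLU is homogeneous, every network takes this form once each matrix is divided by its spectral norm. Then $r$ bounds the number of outputs and the stable ranks $\|W_\ell\|_F^2/\|W_\ell\|^2$, and errors are measured relative to the product of the spectral norms.

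A \emph{pruning} of $f$ is a network $\hat f$ given by any matrices $\hat W_\ell$ of the same shapes as the $W_\ell$. As in Net-Trim, the surviving weights may take new values. Its \emph{size} is $\sum_\ell\nnz(\hat W_\ell)$. An \emph{input distribution} is a probability measure $\mu$ on $\R^d$ with $\E_\mu\|x\|^2\leq1$. We call $\hat f$ \emph{$\epsilon$-accurate} if $\E_\mu\|\hat f(x)-f(x)\|^2\leq\epsilon^2$.

\section{A Width-Preserving Pruning Algorithm}\label{sec:alg}
Fix $\delta\in(0,1/10]$, and set $K=\lceil r/\delta^2\rceil$ and $J=\lceil\log_2(4K)\rceil$. For a vector $w$ and a real number $n\geq 1$, the \emph{sketch} $\Sk_n(w)$ keeps each entry $w_i$ independently with probability $\min(1,nw_i^2/\|w\|^2)$ and divides it by that probability. We set $\Sk_n(0)=0$. Summing over the entries shows that $\E\,\Sk_n(w)=w$ and that, for every vector $a$,
\begin{equation}\label{eq:sketch}
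\E\langle \Sk_n(w)-w,a\rangle^2\leq\frac{\|w\|^2\|a\|^2}{n},\qquad \E\nnz \Sk_n(w)\leq n,\qquad \E\|\Sk_n(w)\|^2\leq(1+\dim w)\|w\|^2 .
\end{equation}

\subsection{Pruning One Layer}\label{sec:layer}
The algorithm holds an estimate of the current pre-activation in the factored form $Aa$. The vector $a$ is read from the part of the network that is already pruned, and the matrix $A$ does not depend on the input. We call $(A,a)$ an \emph{interface} if $\dim a\leq4K$ and $\|A\|_F^2\leq3r$.

Consider a hidden layer with $N$ neurons. Their incoming weights are the rows $A_j$ of $A$, and their outgoing weights are the columns $v_j$ of the next weight matrix $W$. We build a new interface $(A',a')$ with $A'a'\approx W(Aa)^+$.

If $N\leq 8r/\delta$, we call the layer \emph{narrow} and simply take $A'=W$ and $a'_j=\langle \Sk_{6K}(A_j),a\rangle^+$. Otherwise we perform three steps.

\medskip\noindent\textbf{Step 1: Free $2m$ neurons.} We select a list of $M\leq N-2m$ neurons, each with a multiplier $\beta>0$.
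\begin{itemize}
\item If $N\geq3K$, set $M=m=K$. Draw $K$ neurons independently, choosing $j$ with probability $\rho_j=\|v_j\|^2/\|W\|_F^2$ and giving it the multiplier $1/(K\rho_j)$. Repeated draws count as separate neurons.
\item If $N<3K$, set $m=\lfloor N^2/(24K)\rfloor$ and $M=N-2m$. Among the $\lceil N/2\rceil$ neurons with the smallest $\|v_j\|$, choose $2m$ disjoint pairs uniformly at random. In each pair a fair coin decides which neuron is deleted and which gets the multiplier $2$. All other neurons get the multiplier $1$.
\end{itemize}
Multiply the incoming row and the outgoing column of each selected neuron by $\sqrt\beta$. Denote the results by $\tilde A_j$ and $\tilde v_j$, for $j=1,\ldots,M$.

\medskip\noindent\textbf{Step 2: Sparsify the selected neurons.} Put
\[
n=\frac{30JrK}{m},\qquad n_j=n\left(1+\frac{M\|\tilde v_j\|^2}{r}\right).
\]
A \emph{level-$l$ copy} of neuron $j$ is a neuron computing $\langle \Sk_{2^ln_j}(\tilde A_j),a\rangle^+$ if $0\leq l<J$, and $\langle\tilde A_j,a\rangle^+$ if $l=J$. Every copy uses a fresh sketch. For $j\leq M$, let $a'_j$ be the output of a level-$0$ copy of neuron $j$, and let $\tilde v_j$ be the $j$-th column of $A'$.

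\medskip\noindent\textbf{Step 3: Cancel the bias with the freed neurons.} Independently for $t=1,\ldots,m$, choose $j$ uniformly from $\{1,\ldots,M\}$, and choose $l\in\{1,\ldots,J\}$ with probability $\pi_l=2^{-l}/(1-2^{-J})$. Let $\Delta_t$ be the output of a level-$l$ copy of neuron $j$ minus the output of a level-$(l-1)$ copy. Define entry $M+t$ of $a'$ and column $M+t$ of $A'$ by
\[
a'_{M+t}=\frac{M\|\tilde v_j\|}{\sqrt{rm}\,\pi_l}\,\Delta_t,\qquad A'_{:,M+t}=\sqrt{\frac rm}\,\frac{\tilde v_j}{\|\tilde v_j\|},
\]
where both are zero if $\tilde v_j=0$. The nonnegative factor in front of $\Delta_t$ is absorbed into the weights of the two copies.

\medskip
The new layer has $M+2m\leq N$ neurons, and each entry of $a'$ is one neuron or a difference of two.

If $3N$ neurons are available, we use the \emph{widened variant}. It applies Steps 1--3 to every layer, except that for $N<3K$ it keeps all neurons with multiplier $1$ and sets $M=N$ and $m=\min(N,K)$.

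\begin{lemma}\label{lem:layer}
The pair $(A',a')$ is an interface, and for every fixed $a$,
\begin{align}
\E\|A'a'-W(Aa)^+\|^2&\leq2\delta^2\|Aa\|^2+\delta^2\|a\|^2,\label{eq:layererr}\\
\E\|a'\|^2&\leq2\|Aa\|^2+\tfrac12\|a\|^2.\label{eq:layernorm}
\end{align}
The weights that the new neurons apply to $a$ have $O(J^2rK\,\Phi(N,\delta))$ nonzero entries in expectation, and their expected sum of squares is $O(K^6)$. For the widened variant the same holds with $\Phi$ replaced by $1$.
\end{lemma}

The factor $1/2$ in \eqref{eq:layernorm} keeps the sampling noise from compounding with depth.

\subsection{Pruning All Layers}\label{sec:network}
To start, we sample $K$ input coordinates independently, choosing $i$ with probability $\rho_i=\|W_1e_i\|^2/\|W_1\|_F^2$. Each draw contributes the entry $x_i/\sqrt{K\rho_i}$ to a vector $a_1$ and the column $W_1e_i/\sqrt{K\rho_i}$ to a matrix $A^{(1)}$.

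For $\ell=1,\ldots,L-1$ we then apply Section \ref{sec:layer} to the interface $(A^{(\ell)},a_\ell)$ and the matrix $W_{\ell+1}$, obtaining $(A^{(\ell+1)},a_{\ell+1})$. The output is $\hat f(x)=A^{(L)}a_L$, and unused neurons receive zero weights. After one pass to compute column norms, the procedure reads only $O(LK^2)$ of the trained weights.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f$ be $r$-normalized, let $0<\epsilon\leq1$, and put $\delta=\epsilon/(5L)$. The algorithm returns a random pruning $\hat f$ such that $\E\|\hat f(x)-f(x)\|^2\leq\epsilon^2\|x\|^2$ for every $x$, and
\[
\E\sum_{\ell=1}^L\nnz(\hat W_\ell)\lesssim\frac{r^2}{\delta^2}\log^2\Big(\frac r\delta\Big)\sum_{\ell=1}^{L-1}\Phi(N_\ell,\delta),\qquad
\E\sum_{\ell=1}^L\|\hat W_\ell\|_F^2\lesssim(d+L)\Big(\frac{r}{\delta^2}\Big)^6 .
\]
If hidden layer $\ell$ may have $3N_\ell$ neurons, the same holds with $\Phi$ replaced by $1$.
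\end{theorem}

Since $\Phi(N,\delta)\leq1/\delta$, every $r$-normalized network can be pruned to $O(L^4r^2\epsilon^{-3}\log^2(rL/\epsilon))$ weights, whatever its widths and its input dimension.

\section{Matching Lower Bounds Using Gaussian Moments}\label{sec:lower}
The next result concerns the existence of sparse weights. It therefore applies to every algorithm, with any amount of data, computation and fine-tuning.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\geq r\geq1$ be integers, let $0<\epsilon\leq\epsilon_0$ and $\Lambda\geq1$, and put $\lambda=\log(r\Lambda/\epsilon)$. There are an $r$-normalized network with one hidden layer of width $N$ and at most $r/\epsilon^3$ inputs, and an input distribution, such that every $\epsilon$-accurate pruning with weights in $[-\Lambda,\Lambda]$ has size
\[
\gtrsim\ \lambda^{-11}\,\frac{r^2}{\epsilon^2}\,\Phi(N,\epsilon).
\]
For $r=1$ and $N=\lceil1/\epsilon\rceil$, a lower bound of order $\epsilon^{-3}\log^{-11}(1/\epsilon)$ holds with no restriction on the weights.
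\end{theorem}

To combine the two theorems, let $S(L,N,r,\epsilon)$ be the least integer $S$ with the following property. For every $r$-normalized network of depth at most $L$ whose hidden layers have width $N$, with any input dimension $d$ and any input distribution, there is an $\epsilon$-accurate pruning of size at most $S$ whose weights have magnitude at most $(drL/\epsilon)^7$. The exponent $7$ may be replaced by any larger constant.

\begin{theorem}[The pruning law]\label{thm:law}
For $L\geq2$, $N\geq r\geq1$ and $0<\epsilon\leq\epsilon_0$,
\[
\log^{-11}\Big(\frac{rL}{\epsilon}\Big)\ \lesssim\ \frac{S(L,N,r,\epsilon)}{r^2\epsilon^{-2}\,\Phi(N,\epsilon)}\ \lesssim\ L^5\log^2\Big(\frac{rL}{\epsilon}\Big).
\]
\end{theorem}

Our algorithm changes signs, removes individual connections, and does not reproduce the hidden responses. The last theorem shows that each of these features is needed.

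\begin{theorem}[Limits of the standard methods]\label{thm:standard}
Let $0<\epsilon\leq\epsilon_0$ and $\lambda=\log(r/\epsilon)$, and suppose $\epsilon\lambda^2\leq\epsilon_0$. There are an $r$-normalized network $f(x)=W_2(W_1x)^+$, with $W_2$ entrywise nonnegative, and an input distribution $\mu$, such that $f$ has an $\epsilon$-accurate pruning of size $O(\lambda^6r^2/\epsilon^2)$, while every $\hat f(x)=\hat W_2(\hat W_1x)^+$ obeys the following.
\begin{enumerate}
\item[(a)] If $\hat f$ is $\epsilon$-accurate and $\hat W_2$ is nonnegative, then $\nnz(\hat W_1)\gtrsim\lambda^{-6}r^2/\epsilon^4$.
\item[(b)] If $\hat f$ is $\epsilon$-accurate, has $\hat N$ hidden neurons and reads $\hat d$ inputs, then $\hat N\hat d\gtrsim\lambda^{-6}r^2/\epsilon^4$.
\item[(c)] If $\E_\mu\|(\hat W_1x)^+-(W_1x)^+\|^2\leq\epsilon^2$, then $\nnz(\hat W_1)\gtrsim\lambda^{-6}r^2/\epsilon^4$.
\end{enumerate}
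No bound on the weights is assumed, and in (a) and (b) the width of $\hat f$ is arbitrary.
\end{theorem}

Part (a) covers magnitude pruning and importance sampling without retraining. Part (b) covers structured pruning, and also the training of a small dense network of the same depth. Part (c) covers schemes that, like Net-Trim, control the output error by keeping each layer within the tolerance.

\subsection{A Network That Resists Pruning}\label{sec:hard}
Assume $r\leq N\leq r/\epsilon^2$ and $\epsilon\leq\epsilon_0$, and define
\[
\theta=\frac{N\epsilon^2}{r},\quad h=\Big\lceil\frac Nr\Big\rceil,\quad D=\lceil16\log(2h)\rceil,\quad R=rD,\quad d=\Big\lceil\frac{16R}{\epsilon^2}\Big\rceil,\quad k=\Big\lceil\log_2\frac N\epsilon\Big\rceil .
\]
Then $h\leq2N/r$ and $d\leq r/\epsilon^3$, and each of $D$, $k$ and $\log d$ is $O(\log(r/\epsilon))$.

\subsubsection{Step 1: The Network and Its Inputs}
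Split $\R^R$ into $r$ blocks of $D$ coordinates, with orthogonal projectors $P_1,\ldots,P_r$. Assign each neuron $i\leq N$ to a block $c(i)$, with at most $h$ neurons per block. Give it a unit vector $u_i$ in that block, so that $|\langle u_i,u_{i'}\rangle|\leq1/2$ for $i\neq i'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $V\in\R^{R\times d}$ be a matrix with orthonormal rows, chosen in Lemma \ref{lem:dense} below. The $i$-th row of $W_1$ is $u_i^\top V/\sqrt h$, and the $i$-th column of $W_2$ is $e_{c(i)}/\sqrt h$. Both matrices have spectral norm at most $1$ and squared Frobenius norm $N/h\leq r$. The network computes
\[
f(x)=\frac1h\sum_{i=1}^Ne_{c(i)}\,\langle u_i,Vx\rangle^+ .
\]

Let $\xi\sim\mathcal N(0,I_R)$, $g\sim\mathcal N(0,I_d)$ and $T\sim\mathrm{Beta}(1/2,k-1)$ be independent. Define a signal $x_s=V^\top\xi/\sqrt R$, and a noise $x_n=(I-V^\top V)g/\sqrt d$ that $f$ ignores. For a parameter $\sigma\in[\epsilon,1/2]$, let $\mu$ be the uniform mixture of the laws of
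\[
x^{(1)}=x_s,\qquad x^{(2)}=\sigma x_s+\sqrt T\,x_n,\qquad x^{(3)}=\sigma x_s+x_n .
\]
Since $\E T\leq1/3$, we have $\E_\mu\|x\|^2\leq(7/3+2\sigma^2)/3\leq1$.

\subsubsection{Step 2: Neurons That Reject the Noise Are Dense}
On the input $x^{(3)}$, a neuron with incoming weights $w$ has noise-to-signal ratio
\[
\nu(w)=\frac{\Var\langle w,x_n\rangle}{\Var\langle w,\sigma x_s\rangle}=\frac{R\,(\|w\|^2-\|Vw\|^2)}{\sigma^2d\,\|Vw\|^2},
\]
with $\nu(w)=\infty$ if $Vw=0$. We call $w$, or its neuron, \emph{clean} if $\nu(w)<1$.

\begin{lemma}\label{lem:dense}
There are absolute constants $c_0>0$ and $\sigma_0\in(0,1/2]$, and a choice of $V$, such that for $\epsilon\leq\sigma\leq\sigma_0$ every clean vector has at least $s_*=c_0R/(\sigma^2\log d)$ nonzero entries.
\end{lemma}

\subsubsection{Step 3: Most Neurons Must Reject the Noise}
Let $\hat f(x)=\sum_j\hat v_j\langle w_j,x\rangle^+$ have any width. Put $\omega_j=Vw_j/\|Vw_j\|$, or any unit vector if $Vw_j=0$, and put $b_j=h\|Vw_j\|\,\hat v_j\in\R^r$. Define
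\[
q_j=\omega_j^{\otimes k},\qquad p_j=\sum_{c=1}^rb_{jc}\,(P_c\omega_j)\otimes\omega_j^{\otimes(k-1)},\qquad \alpha_j=1-(1+\nu(w_j))^{-1/2}.
\]
We have $\alpha_j\in[0,1]$, and $\alpha_j>1/4$ whenever neuron $j$ is not clean. Viewing $p_j$ and $q_j$ as vectors, set
\begin{equation}\label{eq:XY}
X=\sum_jp_jq_j^\top,\qquad Y=\sum_j\alpha_j\,p_jq_j^\top .
\end{equation}
The matrix $X$ records the response of $\hat f$ to the pure signal, and $Y$ records how the noise changes that response. Let $\Pi$ be the orthogonal projector onto the span of the tensors $u_i^{\otimes k}$.

\begin{lemma}\label{lem:moments}
The projector $\Pi$ has rank $N$. There is a number $\eta\geq\epsilon$, with $\eta^2\lesssim N\theta Dk^{5/2}$, such that every $\epsilon$-accurate $\hat f$ satisfies
\[
\|X-\Pi\|_F\leq\eta,\qquad\sigma\|Y\|_F\leq\eta,\qquad\sigma|\tr Y|\lesssim ND\epsilon .
\]
\end{lemma}

The terms of $\tr Y$ can have either sign, so a small trace does not by itself make the $\alpha_j$ small. It does when the number of terms equals the rank of $\Pi$.

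\begin{lemma}\label{lem:det}
Let $\Pi$ be any orthogonal projector of rank $N$. Let $X$ and $Y$ have the form \eqref{eq:XY} with exactly $N$ terms, for arbitrary $\alpha_j\in[0,1]$ and arbitrary vectors $p_j,q_j$ of norm at most $\Lambda_1$, where $\Lambda_1\geq1$. If $0<\sigma\leq1/2$, $\eta>0$, $\|X-\Pi\|_F\leq\eta$ and $\sigma\|Y\|_F\leq\eta$, then
\[
\sum_{j=1}^N\alpha_j\ \leq\ \tr Y+C\,\frac{\eta^2}{\sigma}\log\Big(2+\frac{N\Lambda_1}{\eta}\Big)
\]
for an absolute constant $C$.
\end{lemma}

\section{Concluding Remarks}\label{sec:remarks}
The results give a precise sense in which width can be traded for sparsity. Take $r=1$ and $N=\lceil1/\epsilon\rceil$ in Section \ref{sec:hard}, and let $n$ be the number of weights of that network. No accurate pruning reduces $n$ by more than a polylogarithmic factor, yet a network three times as wide reaches the same accuracy with about $n^{2/3}$ weights. Likewise, for $r=1$ the three standard methods gain only a polylogarithmic factor on the network of Theorem \ref{thm:standard}, while about the square root of its number of weights is enough.

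The law is a worst-case statement, with error measured against the product of the spectral norms, and particular trained networks may be far more compressible. Our lower bounds are witnessed by networks with one hidden layer. They settle the class of depth at most $L$ for fixed $L$. They do not determine the optimal dependence on $L$, or the answer for each deep architecture separately. We also do not know whether the bound on the weights in Theorem \ref{thm:lower} can be dropped when $r>1$.

\section{Proofs}\label{sec:proofs}
We repeatedly use $|s^+-t^+|\leq|s-t|$, and $(\gamma t)^+=\gamma t^+$ for $\gamma\geq0$.

\subsection{Proof of Lemma \ref{lem:layer}}
Write $y=(Aa)^+$, so that $\|y\|\leq\|Aa\|$.

For a narrow layer, $N\leq8r/\delta\leq K$, so $(A',a')$ is an interface. By \eqref{eq:sketch},
\[
\E\|a'-y\|^2\leq \frac{3r\|a\|^2}{6K}\leq\frac{\delta^2\|a\|^2}{2},
\]
which gives \eqref{eq:layererr} and \eqref{eq:layernorm} because $\|W\|\leq1$. The expected number of weights is at most $6KN$, and $N/r\leq64\,\Phi(N,\delta)$ in this range. Their expected sum of squares is $O(Kr)$. From now on we consider Steps 1--3.

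\subsubsection{The Effect of Step 1}
Suppose first that $8r/\delta<N<3K$. As $K\leq2r/\delta^2$, we have $N^2/(24K)\geq1$. Hence $N^2/(48K)\leq m\leq N/8$, and the $2m$ pairs exist. In this case, in the case $N\geq 3K$, and in the widened variant, we therefore have
\begin{equation}\label{eq:step1a}
m\leq\min(M,K),\qquad M+m\leq4K,\qquad M/m\lesssim\Phi(N,\delta),\qquad\sum_{j}\|\tilde v_j\|^2\leq2r .
\end{equation}
In the widened variant, $M/m\leq3$.

Let $\tilde y_j=\langle\tilde A_j,a\rangle^+$. The total multiplier given to an original neuron has mean $1$, unless its outgoing column is zero, in which case the mean is at most $1$. So $\E\sum_j\tilde v_j\tilde y_j=Wy$, and
\begin{equation}\label{eq:step1b}
\E\|\tilde y\|^2\leq\|y\|^2,\qquad\E\|\tilde A\|_F^2\leq3r .
\end{equation}
Moreover,
\begin{equation}\label{eq:step1c}
\E\Big\|\sum_j\tilde v_j\tilde y_j-Wy\Big\|^2\leq2\delta^2\|y\|^2 .
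\end{equation}
Indeed, for independent draws the left side is at most $K^{-1}\sum_{j:\rho_j>0}\|v_j\|^2y_j^2/\rho_j\leq(r/K)\|y\|^2$. In the paired case, condition on the pairs $\{j,j'\}$. The error is then a sum of the vectors $v_jy_j-v_{j'}y_{j'}$ with independent signs, so its second moment is at most $2\sum_{j\text{ paired}}\|v_j\|^2y_j^2$. Each eligible neuron has $\|v_j\|^2\leq2r/N$ and is paired with probability at most $8m/N$. The result is at most $32mr\|y\|^2/N^2\leq2\delta^2\|y\|^2$. When all neurons are kept, the error is zero.

\subsubsection{The Effect of Steps 2 and 3}
By \eqref{eq:step1a}, $\dim a'\leq4K$ and $\|A'\|_F^2\leq2r+r$, so $(A',a')$ is an interface. Condition on Step 1 and put $\tau_j^2=\|\tilde A_j\|^2\|a\|^2/n_j$. The choice of $n_j$ gives
\begin{equation}\label{eq:tau}
\sum_j\tau_j^2\leq\frac{\|\tilde A\|_F^2\|a\|^2}{n},\qquad\sum_j\|\tilde v_j\|^2\tau_j^2\leq\frac{r\|\tilde A\|_F^2\|a\|^2}{nM}.
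\end{equation}
We have
\[
A'a'=\sum_{j=1}^M\tilde v_ja'_j+\sum_{t=1}^m\chi_t,\qquad\chi_t=\frac{M}{m\pi_l}\,\tilde v_j\Delta_t ,
\]
where $(j,l)$ in $\chi_t$ is the pair drawn for $t$. All $M+m$ summands are independent. The expectation over $l$ telescopes, and level $J$ is exact, so $\sum_t\E\chi_t=\sum_j\tilde v_j(\tilde y_j-\E a'_j)$. Thus $\E A'a'=\sum_j\tilde v_j\tilde y_j$.

By \eqref{eq:sketch}, $\E(a'_j-\tilde y_j)^2\leq\tau_j^2$. The two pre-activations in $\Delta_t$ are independent and have the same mean, so $\E[\Delta_t^2\mid j,l]\leq3\cdot2^{-l}\tau_j^2$. Since $\pi_l\geq2^{-l}$,
\begin{equation}\label{eq:chi}
\sum_t\E\|\chi_t\|^2\leq\frac{3JM}{m}\sum_j\|\tilde v_j\|^2\tau_j^2\leq\frac{3Jr\|\tilde A\|_F^2\|a\|^2}{mn}.
\end{equation}
Using $m\leq M$, the conditional variance of $A'a'$ is at most $4Jr\|\tilde A\|_F^2\|a\|^2/(mn)$. Its expectation is at most $12Jr^2\|a\|^2/(30JrK)\leq\delta^2\|a\|^2$. Adding \eqref{eq:step1c} proves \eqref{eq:layererr}.

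Next, $(a'_{M+t})^2=(m/r)\|\chi_t\|^2$. From \eqref{eq:step1b}, \eqref{eq:tau}, \eqref{eq:chi} and $n\geq30Jr$,
\[
\E\|a'\|^2\leq2\|y\|^2+(2+3J)\frac{3r\|a\|^2}{n}\leq2\|y\|^2+\frac12\|a\|^2 ,
\]
which proves \eqref{eq:layernorm}.

A level-$l$ copy of neuron $j$ has at most $2^ln_j$ weights in expectation. This includes $l=J$, because $2^J\geq\dim a$. Since $\sum_jn_j\leq3nM$ and $\pi_l\leq2^{1-l}$, the expected number of weights is at most
\[
\Big(1+\frac{3Jm}{M}\Big)\sum_jn_j\ \lesssim\ JnM\ \lesssim\ J^2rK\,\frac Mm ,
\]
which is the asserted bound by \eqref{eq:step1a}. Finally, the factor absorbed in Step 3 is at most $\sqrt2\,M2^J=O(K^2)$. By \eqref{eq:sketch} and \eqref{eq:step1b}, the expected sum of squared weights is $O(K^4\cdot K\cdot r)=O(K^6)$. $\square$

\subsection{Proof of Theorem \ref{thm:upper}}
By homogeneity we may take $\|x\|=1$, so that $\|z_\ell\|\leq1$ for all $\ell$. Let $\mathcal E_\ell=(\E\|A^{(\ell)}a_\ell-z_\ell\|^2)^{1/2}$. We claim that
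\[
\mathcal E_\ell\leq5\ell\delta,\qquad\E\|a_\ell\|^2\leq16\qquad(\ell=1,\ldots,L).
\]
For $\ell=1$, the calculation for independent draws in the previous proof gives $\mathcal E_1\leq\delta$, $\E\|a_1\|^2\leq1$ and $\|A^{(1)}\|_F^2\leq r$.

Assume the claim for $\ell$. Then $\mathcal E_\ell\leq1$, so $\E\|A^{(\ell)}a_\ell\|^2\leq4$. Apply Lemma \ref{lem:layer} conditionally on the earlier layers. It gives $\E\|a_{\ell+1}\|^2\leq8+8$ and
\[
\E\|A^{(\ell+1)}a_{\ell+1}-W_{\ell+1}(A^{(\ell)}a_\ell)^+\|^2\leq24\delta^2 .
\]
The map $z\mapsto W_{\ell+1}z^+$ is $1$-Lipschitz, so $\mathcal E_{\ell+1}\leq\mathcal E_\ell+5\delta$. This proves the claim, and $\mathcal E_L\leq\epsilon$.

For $\ell\geq2$, the entries of $a_\ell$ are single neurons or differences of two, and no neuron occurs twice. Converting weights on $a_\ell$ into weights on neurons therefore at most doubles their number and their sum of squares. For $\ell=1$, we have $a_1=Bx$ for a matrix $B$ with one nonzero entry per row and $\E\|B\|_F^2\leq d$. The conversion does not increase the number of weights, and it multiplies their sum of squares by at most $\|B\|_F^2$. The output matrix $A^{(L)}$ has at most $4rK$ entries and squared Frobenius norm at most $3r$. The bounds of Lemma \ref{lem:layer} hold for every interface, so summing them finishes the proof. $\square$

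\subsection{Proof of Lemma \ref{lem:dense}}
Let $G$ be a standard Gaussian $R\times d$ matrix. We use the standard tail bounds for extreme singular values \cite[Corollary 5.35]{vershynin}. The least singular value of $G$ is below $\sqrt d-\sqrt R-t$ with probability at most $2e^{-t^2/2}$. The submatrix formed by $s$ given columns has norm above $\sqrt R+\sqrt s+t$ with probability at most $2e^{-t^2/2}$.

Take $t=\sqrt d/4$ in the first bound and $t=2\sqrt{s\log d}$ in the second. Since $d\geq16R/\epsilon_0^2$, a union bound yields a $G$ with least singular value at least $\sqrt d/2$, such that for every $s$ all submatrices of $s$ columns have squared norm $O(R+s\log d)$. Put $V=(GG^\top)^{-1/2}G$. Every $w$ with $s$ nonzero entries then satisfies
\[
\|Vw\|^2\leq C\,\frac{R+s\log d}{d}\,\|w\|^2 .
\]
If $w$ is clean, then $\|w\|^2<(1+\sigma^2d/R)\|Vw\|^2\leq2(\sigma^2d/R)\|Vw\|^2$. Hence $R+s\log d\geq R/(2C\sigma^2)$. This gives the lemma when $\sigma_0^2\leq1/(4C)$. $\square$

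\subsection{Proof of Lemma \ref{lem:moments}}
\subsubsection{Hermite Moments of One Neuron}
Let $\mathrm{he}_m$ be the orthonormal Hermite polynomials. Let $H_m(\xi)$ be the symmetric tensor satisfying $\langle H_m(\xi),\omega^{\otimes m}\rangle=\mathrm{he}_m(\langle\omega,\xi\rangle)$ for all unit vectors $\omega$. For $m\geq1$ and any square-integrable random variable $F$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\E[F\,H_m(\xi)]\|_F^2\leq\Var F\leq\E F^2 .
\end{equation}
Let $\zeta\sim\mathcal N(0,1)$ be independent of $\xi$, and let $\kappa_m=\E[\zeta^+\mathrm{he}_m(\zeta)]$. Two integrations by parts give
\[
\kappa_{2k}^2=\frac{1}{2\pi(2k-1)^2}\binom{2k}{k}4^{-k}\gtrsim k^{-5/2},\qquad\kappa_2^2=\frac1{4\pi}.
\]
If two jointly Gaussian standard normals $\zeta_1,\zeta_2$ have correlation $\rho$, then $\E[\mathrm{he}_m(\zeta_1)\mid\zeta_2]=\rho^m\mathrm{he}_m(\zeta_2)$. Consequently, for a unit vector $\omega$ and $\nu\geq0$,
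\begin{equation}\label{eq:damp}
\E\big[(\langle\omega,\xi\rangle+\sqrt\nu\,\zeta)^+H_m(\xi)\big]=\kappa_m(1+\nu)^{-(m-1)/2}\,\omega^{\otimes m}.
\end{equation}
The law of $T$ was chosen so that
\begin{equation}\label{eq:beta}
\E\,(1+T\nu)^{-(k-1/2)}=(1+\nu)^{-1/2}.
\end{equation}
To verify this, note that by Euler's integral the left side equals ${}_2F_1(k-\frac12,\frac12;k-\frac12;-\nu)$, and that ${}_2F_1(a,b;a;z)=(1-z)^{-b}$.

\subsubsection{Moments of the Two Networks}
Put $s_1=1$ and $s_2=s_3=\sigma$. For $\iota\in\{1,2,3\}$ and $m\in\{2,2k\}$, define
\[
\mathcal M_m^{(\iota)}=\frac{h\sqrt R}{\kappa_ms_\iota}\,\E\big[\hat f(x^{(\iota)})\otimes H_m(\xi)\big].
\]
By \eqref{eq:damp} and \eqref{eq:beta},
\begin{equation}\label{eq:moments}
\mathcal M^{(1)}_m=\sum_jb_j\otimes\omega_j^{\otimes m},\quad
\mathcal M^{(2)}_{2k}=\sum_j(1-\alpha_j)\,b_j\otimes\omega_j^{\otimes2k},\quad
\mathcal M^{(3)}_{2}=\sum_j(1-\alpha_j)\,b_j\otimes\omega_j^{\otimes2}.
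\end{equation}
The original network ignores the noise. With $f$ in place of $\hat f$, all three values of $\iota$ give the same tensor $\mathcal M_m^*=\sum_ie_{c(i)}\otimes u_i^{\otimes m}$. Under each of the three laws, the mean squared error of $\hat f$ is at most $3\epsilon^2$. Applying \eqref{eq:bessel} to each output of $\hat f-f$ yields
\begin{equation}\label{eq:close}
\|\mathcal M_m^{(\iota)}-\mathcal M_m^*\|_F\leq\frac{h\sqrt{3R}\,\epsilon}{|\kappa_m|\,s_\iota}.
\end{equation}

For a tensor $\mathcal M\in\R^r\otimes(\R^R)^{\otimes2k}$, let $\mathcal M_{[c]}$ be its $c$-th slice, viewed as a square matrix on $(\R^R)^{\otimes k}$. Define
\[
\mathcal J(\mathcal M)=\sum_c(P_c\otimes I^{\otimes(k-1)})\,\mathcal M_{[c]} .
\]
The summands have orthogonal ranges, so $\mathcal J$ does not increase the Frobenius norm. By \eqref{eq:moments},
\[
X=\mathcal J(\mathcal M_{2k}^{(1)}),\qquad Y=\mathcal J(\mathcal M_{2k}^{(1)}-\mathcal M_{2k}^{(2)}),\qquad\mathcal J(\mathcal M_{2k}^*)=\sum_iu_i^{\otimes k}(u_i^{\otimes k})^\top .
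\]
The Gram matrix of the tensors $u_i^{\otimes k}$ is within $N2^{-k}\leq\epsilon$ of the identity in Frobenius norm. Its eigenvalues are the nonzero eigenvalues of $\mathcal J(\mathcal M_{2k}^*)$. So $\Pi$ has rank $N$, and $\|\mathcal J(\mathcal M_{2k}^*)-\Pi\|_F\leq\epsilon$. The first two assertions now follow from \eqref{eq:close} with $\eta=Ch\sqrt R\,k^{5/4}\epsilon$. This choice satisfies $\eta^2\lesssim N\theta Dk^{5/2}$.

The trace can be read from the second moments alone. Let $\mathcal P=\sum_ce_c\otimes P_c$, so that $\|\mathcal P\|_F=\sqrt R$. Then
\[
\tr(p_jq_j^\top)=\sum_cb_{jc}\|P_c\omega_j\|^2=\langle b_j\otimes\omega_j^{\otimes2},\mathcal P\rangle .
\]
By \eqref{eq:moments}, $\tr Y=\langle\mathcal M_2^{(1)}-\mathcal M_2^{(3)},\mathcal P\rangle$. Now \eqref{eq:close} gives $\sigma|\tr Y|\lesssim hR\epsilon\leq2ND\epsilon$. $\square$

\subsection{Proof of Lemma \ref{lem:det}}
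Let $O$ have $N$ orthonormal columns whose span contains all the $q_j$. Then $X=XOO^\top$, so $\|\Pi(I-OO^\top)\|_F\leq\eta$. The projectors $\Pi$ and $OO^\top$ have the same rank, and therefore
\[
\|(I-\Pi)O\|_F^2=N-\|\Pi O\|_F^2=\|\Pi(I-OO^\top)\|_F^2\leq\eta^2 .
\]
In particular, $\|O^\top\Pi O-I\|_F\leq\eta$.

Form the $N\times N$ matrices $P=O^\top[p_1,\ldots,p_N]$ and $Q=O^\top[q_1,\ldots,q_N]$, and let
\[
G_0=PQ^\top,\qquad G_1=P\,\mathrm{diag}(1-\sigma\alpha_j)\,Q^\top .
\]
These equal $O^\top XO$ and $O^\top(X-\sigma Y)O$. Both are within $3\eta$ of $I$ in Frobenius norm. Since $Y=YOO^\top$, we also have $\tr(G_0-G_1)=\sigma\tr Y$.

We now make both matrices invertible. Let $\varsigma=\min(1,\eta^2)/(6N^2\Lambda_1)$. Raise to $\varsigma$ every singular value of $P$ or $Q$ that is below $\varsigma$, and redefine $G_0$ and $G_1$ by the displayed formulas. The original $P$ and $Q$ have norm at most $\sqrt N\Lambda_1$, so each $G_i$ moves by at most $3\varsigma N^{3/2}\Lambda_1\leq\min(\eta,\eta^2)/2$ in nuclear norm. Thus
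\begin{equation}\label{eq:G}
\|G_i-I\|_F\leq4\eta\quad(i=0,1),\qquad\tr(G_0-G_1)\leq\sigma\tr Y+\eta^2 ,
\end{equation}
and all eigenvalues of $G_0$ and $G_1$ have modulus at least $\varsigma^2/2$.

For a complex number $z$ with $|z|\geq\varsigma^2/2$,
\[
-\big(2+4\log(2/\varsigma^2)\big)|z-1|^2\ \leq\ \log|z|-\re(z-1)\ \leq\ \tfrac12|z-1|^2 .
\]
The upper bound is the inequality $\log|z|^2\leq|z|^2-1$. For $|z-1|\leq1/2$, the lower bound follows from the power series of the logarithm. For $|z-1|>1/2$, it follows from $\re(z-1)-\log|z|\leq|z-1|+\log(2/\varsigma^2)$.

By Schur's inequality, the sum of $|z-1|^2$ over the eigenvalues of $G_i$ is at most $\|G_i-I\|_F^2$. Hence
\[
\big|\log|\det G_i|-\tr(G_i-I)\big|\lesssim\eta^2\log(1/\varsigma).
\]
Since $P$ and $Q$ are square, $\det G_1=\det G_0\prod_j(1-\sigma\alpha_j)$. Together with \eqref{eq:G}, this gives
\[
\sigma\sum_j\alpha_j\leq\log|\det G_0|-\log|\det G_1|\leq\sigma\tr Y+C\eta^2\log(1/\varsigma).
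\]
Finally, $\log(1/\varsigma)\lesssim\log(2+N\Lambda_1/\eta)$. $\square$

\subsection{Proof of Theorem \ref{thm:lower}}
\subsubsection{A Bound for Every Width}
We first prove the lower bound $r^2/(\lambda\epsilon^2)$ by counting. The argument allows $\hat f$ any width, so it also shows that the widened variant is optimal up to logarithms.

There is an absolute constant $C_1\geq1$ such that, for $d\geq r$, at least half of the matrices $\Theta\in\{\pm1\}^{r\times d}$ satisfy $\|\Theta\|\leq C_1\sqrt d$ \cite[Theorem 5.39]{vershynin}. Take $d=\lfloor r/(160C_1^2\epsilon^2)\rfloor$ and $\gamma=1/(C_1\sqrt d)$. For each such $\Theta$, the function $f(x)=(\gamma\Theta x)^+$ is an $r$-normalized network with an identity output layer. We pad it with zero neurons to width $N$. Let $\mu$ be uniform on $e_1,\ldots,e_d$.

Suppose each of these networks has an $\epsilon$-accurate pruning with weights in $[-\Lambda,\Lambda]$ and size at most $S$, where $1\leq S\leq rd$. At most $S$ of its hidden neurons have a nonzero incoming weight, and we discard the others. Round the weights toward zero to multiples of $\epsilon/(2\sqrt r\,S\Lambda)$. Each $\hat f(e_i)$ moves by at most $\epsilon$, and only $\exp(O(S\lambda))$ rounded networks are possible.

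The entries of $f(e_i)$ are $0$ or $\gamma$, according to the signs in $\Theta$. Comparing the outputs of the rounded network with $\gamma/2$ recovers all but at most $16d\epsilon^2/\gamma^2\leq rd/10$ of these signs. A Hamming ball of that radius contains at most $2^{rd/2}$ sign matrices. Therefore $\exp(O(S\lambda))\geq2^{rd/2-1}$, and
\begin{equation}\label{eq:count}
S\gtrsim rd/\lambda\gtrsim r^2/(\lambda\epsilon^2).
\end{equation}

\subsubsection{The Width-Dependent Bound}
Let $\theta=N\epsilon^2/r$ and $\sigma=C_2\lambda^5\max(\epsilon,\theta)$, where $C_2$ is a large absolute constant. Note that
\[
\Phi(N,\epsilon)=\max\Big\{1,\ \frac{\theta}{\max(\epsilon,\theta)^2}\Big\}.
\]
If $\sigma>\sigma_0$, then $\Phi(N,\epsilon)\lesssim\lambda^5$, and \eqref{eq:count} suffices.

Otherwise $\theta\leq1$, so $\Phi(N,\epsilon)=\theta/\max(\epsilon,\theta)^2$, and we use the construction of Section \ref{sec:hard}. A pruning has exactly $N$ hidden neurons. Its vectors satisfy $\|q_j\|=1$ and $\|p_j\|\leq\|b_j\|\leq h\sqrt{rd}\,\Lambda^2$, so the logarithm in Lemma \ref{lem:det} is $O(\lambda)$. By Lemma \ref{lem:moments},
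\begin{equation}\label{eq:small}
|\tr Y|+\frac{\eta^2\lambda}{\sigma}\ \lesssim\ \frac{N}{\sigma}\big(\lambda\epsilon+\lambda^{9/2}\theta\big)\ \lesssim\ \frac{N}{C_2}.
\end{equation}
For large $C_2$, Lemma \ref{lem:det} gives $\sum_j\alpha_j\leq N/8$, so at least $N/2$ neurons are clean. By Lemma \ref{lem:dense}, the size of the pruning is at least
\[
\frac{Ns_*}{2}\ \gtrsim\ \frac{Nr}{\lambda^{11}\max(\epsilon,\theta)^2}\ =\ \lambda^{-11}\frac{r^2}{\epsilon^2}\,\Phi(N,\epsilon).
\]

\subsubsection{Unrestricted Weights for One Output}
Let $r=1$ and $N=\lceil1/\epsilon\rceil$. Use the same construction with $\lambda=\log(1/\epsilon)$. Then $\sigma\leq\sigma_0$ for small $\epsilon_0$, and by \eqref{eq:small} we may assume $|\tr Y|+\eta^2/\sigma\leq N/64$. It suffices to show that at least $N/2$ neurons are clean.

Here $b_j$ is a scalar and $p_j=b_jq_j$. Suppose $N_+$ of the $b_j$ are positive. Consider the vectors in the range of $\Pi$ that are orthogonal to the corresponding $q_j$. They form a subspace of dimension at least $N-N_+$, on which the quadratic form of $X$ is nonpositive. Thus $N-N_+\leq\|X-\Pi\|_F^2\leq\eta^2$. Let $\Pi_-$ project onto the span of the $q_j$ with $b_j\leq0$. Its rank is at most $\eta^2$, so $\|\Pi_-\|_F\leq\eta$.

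Suppose fewer than $N/2$ neurons are clean. Let $\Pi'$ project onto the vectors in the range of $\Pi$ that are orthogonal to $q_j$ whenever neuron $j$ is clean or $b_j\leq0$. Then $\tr\Pi'\geq N/2-\eta^2$ and $\Pi'\preceq I-\Pi_-$. It follows that
\begin{align*}
\frac N2-\eta^2-\sqrt N\eta\ \leq\ \tr(\Pi'X)&=\sum_{j\text{ not clean},\ b_j>0}b_j\|\Pi'q_j\|^2\\
&\leq4\tr\big((I-\Pi_-)Y\big)\ \leq\ 4|\tr Y|+\frac{4\eta^2}{\sigma}.
\end{align*}
The left side exceeds $N/4$ and the right side is at most $N/16$, a contradiction. $\square$

\subsection{Proof of Theorem \ref{thm:law}}
Apply Theorem \ref{thm:upper} with accuracy $\epsilon/2$, and integrate the error bound over $\mu$. By Markov's inequality, some realization has squared error, size and sum of squared weights each at most four times the bound on its expectation. This realization is $\epsilon$-accurate. Its weights are $O(\sqrt{d+L}\,(rL^2/\epsilon^2)^3)$, which is at most $(drL/\epsilon)^7$ for small $\epsilon_0$. The upper bound follows from $\Phi(N,\delta)\leq(\epsilon/\delta)^2\Phi(N,\epsilon)$ with $\delta=\epsilon/(10L)$. The lower bound is Theorem \ref{thm:lower} with $\Lambda=(r^2L/\epsilon^4)^7$. $\square$

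\subsection{Proof of Theorem \ref{thm:standard}}
Use the construction of Section \ref{sec:hard} with
\[
N=\Big\lfloor\frac{r}{C_3\epsilon^2\lambda^4}\Big\rfloor,\qquad\sigma=C_3D\epsilon ,
\]
where $C_3$ is a large absolute constant. Because $\epsilon\lambda^2\leq\epsilon_0$, we have $N\geq r$ and $\sigma\leq\sigma_0$. Also $\Phi(N,\epsilon)\lesssim\lambda^4$, so Theorem \ref{thm:law} provides a pruning of size $O(\lambda^6r^2/\epsilon^2)$. For the lower bounds, note that $s_*\gtrsim r/(\lambda\epsilon)^2$, so that
\[
Ns_*\gtrsim\lambda^{-6}r^2/\epsilon^4 .
\]
Moreover, by Lemma \ref{lem:moments}, we have $\eta^2\leq N/64$, and $|\tr Y|\leq N/32$ for every $\epsilon$-accurate $\hat f$.

\subsubsection{Nonnegative Output Weights}
In part (a), all $b_{jc}$ are nonnegative. Put $t_j=\tr(p_jq_j^\top)=\sum_cb_{jc}\|P_c\omega_j\|^2\geq0$. Write $\Pi=\sum_c\Pi_c$, where $\Pi_c$ projects onto the span of the $u_i^{\otimes k}$ with $c(i)=c$. Then $\Pi(P_c\otimes I^{\otimes(k-1)})=\Pi_c=\Pi_cP_c^{\otimes k}$. Hence
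\[
\|\Pi p_j\|\leq\sum_cb_{jc}\|P_c\omega_j\|^k\leq t_j .
\]
Suppose fewer than $N/2$ neurons are clean. Let $\Pi'$ project onto the vectors in the range of $\Pi$ that are orthogonal to $q_j$ for every clean $j$. Then
\[
\frac N2-\sqrt N\eta\ \leq\ \tr(\Pi'X)\ \leq\sum_{j\text{ not clean}}t_j\ \leq\ 4\tr Y\ \leq\ \frac N8 ,
\]
which is impossible. So at least $N/2$ neurons are clean, and $\nnz(\hat W_1)\geq Ns_*/2$.

\subsubsection{Dense Networks and Matched Hidden Layers}
We use the Gaussian maximal correlation theorem \cite{kr}. It states that for two jointly Gaussian vectors, the largest correlation between square-integrable functions of the first and of the second equals the largest correlation between linear functions of them.

If $w$ is not clean, the correlation of $\langle w,x^{(3)}\rangle$ with any linear function of $\xi$ is at most $(1+\nu(w))^{-1/2}\leq2^{-1/2}$. Let $\mathcal W\subseteq\R^d$ be a subspace containing no clean vector, and let $\hat F$ be any function of the projection of $x^{(3)}$ onto $\mathcal W$. Then every square-integrable $F(\xi)$ satisfies
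\begin{equation}\label{eq:maxcor}
\E\,(F(\xi)-\hat F)^2\geq\tfrac12\Var F(\xi).
\end{equation}

For part (b), the rank of $X$ is at most $\hat N$, so $N-\hat N\leq\|X-\Pi\|_F^2\leq\eta^2$. Hence $\hat N\geq N/2$. Suppose $\hat d<s_*$. By Lemma \ref{lem:dense}, the coordinate subspace read by $\hat f$ contains no clean vector. Also, $\|\mathcal M_2^*\|_F\geq\langle\mathcal M_2^*,\mathcal P\rangle/\sqrt R=N/\sqrt R$. Applying \eqref{eq:maxcor} and \eqref{eq:bessel} to each output gives
\[
3\epsilon^2\geq\frac12\sum_c\Var f_c(x^{(3)})\geq\frac{\kappa_2^2\sigma^2}{2h^2R}\,\|\mathcal M_2^*\|_F^2\geq\frac{\kappa_2^2\sigma^2}{8D^2}=\frac{\kappa_2^2C_3^2}{8}\,\epsilon^2 .
\]
This fails for large $C_3$. Therefore $\hat N\hat d\geq Ns_*/2$.

For part (c), each hidden neuron of $f$ has variance $\sigma^2\Var(\zeta^+)/(hR)$ on the input $x^{(3)}$. Suppose at least $N/2$ rows $w_j$ of $\hat W_1$ are not clean. Applying \eqref{eq:maxcor} to each of them, with $\mathcal W=\mathrm{span}(w_j)$, gives
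\[
3\epsilon^2\geq\frac{N\sigma^2\Var(\zeta^+)}{4hR}\gtrsim\frac{\sigma^2}{D}\geq C_3^2\epsilon^2 .
\]
This again fails for large $C_3$. So at least $N/2$ rows are clean, and $\nnz(\hat W_1)\geq Ns_*/2$. $\square$

\begin{thebibliography}{99}\small
\bibitem{nettrim} A. Aghasi, A. Abdi, N. Nguyen and J. Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. \emph{NeurIPS}, 2017.
\bibitem{aar} A. Aghasi, A. Abdi and J. Romberg. Fast convex pruning of deep neural networks. arXiv:1806.06457, 2018.
\bibitem{arora} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
\bibitem{baykal} C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman and D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. \emph{ICLR}, 2019.
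\bibitem{dg1} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
\bibitem{dg2} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024. arXiv:2211.09634.
\bibitem{cheairi} H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
\bibitem{ferre} D. Ferr\'e, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs.\ unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.
\bibitem{sparsegpt} E. Frantar and D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. \emph{ICML}, 2023.
\bibitem{ge} R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.
\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
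\bibitem{han} S. Han, J. Pool, J. Tran and W. Dally. Learning both weights and connections for efficient neural networks. \emph{NeurIPS}, 2015.
\bibitem{hsu} D. Hsu, Z. Ji, M. Telgarsky and L. Wang. Generalization bounds via distillation. \emph{ICLR}, 2021. arXiv:2104.05641.
\bibitem{kr} A. N. Kolmogorov and Yu.\ A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications}, 5(2), 1960.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.
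\bibitem{wang} H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
\bibitem{zhu} M. Zhu and S. Gupta. To prune, or not to prune: Exploring the efficacy of pruning for model compression. arXiv:1710.01878, 2017.
\end{thebibliography}

\end{document}
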